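\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\pos}{\mathrm{x}}
\newcommand{\goal}{\mathrm{x}^*}
\newcommand{\pth}{\mathrm{p}}
\newcommand{\ov}{\mathrm{o}}
\newcommand{\kv}{\kappa_v}
\newcommand{\kw}{\kappa_\omega}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ddt}{\tfrac{\dd}{\dd t}}
\DeclareMathOperator{\Si}{Si}

\title{Sharp Total Turning Bounds for a Unicycle\\ Chasing a Moving Goal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A mobile robot that follows a path should not turn much more than the path does.
In this paper, we determine how much more it can turn when it chases a goal moving along a piecewise smooth planar path, using bidirectional unicycle control by angular feedback linearization with linear gain $\kv$ and angular gain $\kw$.
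If $\kw>\kv$, then for every timing of the goal the total turning is at most $(\kw+\kv)/(\kw-\kv)$ times the sum of the total curvature of the path and the initial misalignment. This factor is optimal.
If $\kw\le\kv$, a single corner can cause infinite total turning.
When the goal speed is limited to a multiple of its distance from the robot, we find the optimal factor in closed form for motions without a reversal of the driving direction. Reversals cannot occur if the multiple is at most $\pi\kw/2$.
A limit that gives factor one and permits steady travel exists if and only if $\kw\ge3\kv$.
As an application, we give a collision-free time governor with bounded turning that completes a polygonal path from almost every admissible initial state.
\end{abstract}

\section{Introduction}

A common way to make a mobile robot follow a path is to run a go-to-goal controller and slide the goal along the path.
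The timing of the goal is decided online, for example by a time governor that slows it down near obstacles \cite{governor}.
The planner therefore knows how much the path turns, but not when the goal will move or wait.
It is natural to ask whether the geometry of the path alone limits the steering effort of the robot.

In this paper, we answer this question for the unicycle controller studied by Tarshahani, \.{I}\c{s}leyen and Arslan \cite{source}.
We call the worst-case amplification from the total curvature of the path to the total turning of the robot the \emph{turning gain}.
We compute it exactly for the nonlinear closed loop, both for unrestricted timings and for reversal-free motions under a rate limit on the goal.

\subsection{Motivation and Relevant Literature}

For a fixed goal, the total turning under angular feedback linearization \cite{lee} is expressed in \cite{source} through the sine integral, and it is at most $\pi$ whenever $\kv\le\kw$.
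The same paper then uses the controller with a moving goal.
The guarantees given there, as in related work on safe path following \cite{governor,headway,corridors}, concern safety and progress.
The fixed-goal formula does not bound the turning in this setting, because each displacement of the goal can create a new heading error.
In fact, we show that the admissible choice $\kv=\kw$ allows infinite turning.

The closest earlier result that we know is due to Alexander, Bishop and Ghrist \cite[Theorem 22]{abg}.
If a pursuer always moves directly towards an evader in a CAT(0) domain, then its total curvature exceeds that of the evader by at most $\pi$.
Their domains are much more general than ours, but their pursuer has no heading dynamics.
A unicycle's heading lags behind the line of sight, and the resulting overshoot makes their inequality fail.
Among recent works, Wang and Krstic \cite{wang} design nonholonomic pursuit laws that capture a maneuvering evader of constant speed.
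Li, Darbha and Zhou \cite{li} study the $\mathcal L_2$ amplification of lateral errors in platoons, using a linearized model at constant speed.
We are not aware of an earlier sharp turning bound for a unicycle that holds for large angles and all timings.

Our proofs use storage functions in the sense of Willems \cite{willems}.
One term of the simplest storage function is the continuous analogue of the angle that telescopes in \cite{abg}.
Our lower bounds use the worst-trajectory idea for planar switched linear systems \cite{bbm}, and the overshoot ratio defined below is a half-turn ratio of that kind.
The main new step is a storage function, built from the final orientation formula of \cite{source}, which shows that the small-angle worst case also governs large reversal-free motions.

\subsection{Contributions and Organization of the Paper}

In Section~\ref{sec.model}, we describe the closed loop and define the turning gain.
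In Section~\ref{sec.turning}, we prove turning inequalities for arbitrary timings and for rate-limited, reversal-free motions, and we show that their factors are optimal.
We also find the exact worst-case cost of one corner of angle at most $\pi/2$, and show that reversals can increase the gain under a loose rate limit.
In Section~\ref{sec.governor}, we add a rate limit to a safe time governor.
We conclude in Section~\ref{sec.conclusions}.
All proofs are in the appendix.

\section{Unicycle Dynamics \& Control with a Moving Goal}
\label{sec.model}

In this section, we recall the controller and reduce its motion behind a moving goal to the dynamics of two angles.

\subsection{Unicycle Control via Angular Feedback Linearization}

Write $\ov(\theta):=(\cos\theta,\sin\theta)^{\mathrm T}$.
A unicycle with position $\pos\in\R^2$ and orientation $\theta$ obeys $\dot\pos=v\,\ov(\theta)$ and $\dot\theta=\omega$.
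Given a goal $\goal$, let $\goal-\pos=r\,\ov(\phi)$ with $r\ge0$.
The \emph{heading error} $\psi\in[-\frac\pi2,\frac\pi2]$ is $\phi-\theta$ reduced modulo $\pi$.
Either sign is allowed when $|\psi|=\frac\pi2$, and $\psi:=0$ when $r=0$.
The controller of \cite{source} is
\begin{equation}\label{eq.control}
v=\kv\,\ov(\theta)^{\mathrm T}(\goal-\pos),\quad
\omega=\kw\psi+\tfrac{\kv}{2}\sin2\psi,
\end{equation}
with $\kv,\kw>0$. We set
\begin{equation}
q:=\frac{\kv}{\kw},\quad
F(y):=\frac q2\Si(2y)=q\int_0^y\frac{\sin 2z}{2z}\,\dd z .
\end{equation}
For a fixed goal, the signed total turning is $\psi_0+F(\psi_0)$ \cite[Proposition 1]{source}, where a subscript $0$ on a state variable denotes its initial value.
Thus $F(\psi_0)$ is the angle by which the final heading overshoots the initial line of sight.
The function $F$ is odd.
On $[0,\frac\pi2]$ it is increasing and concave, and
\begin{equation}\label{eq.F}
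0\le F'(y)\le q,\quad q\big(y-\tfrac29y^3\big)\le F(y)\le qy .
\end{equation}

\subsection{Moving Goal and Turning Gain}

A \emph{path} is a piecewise $C^2$ curve $\pth:[0,L]\to\R^2$ parametrized by arc length.
Its tangent angle $\gamma$ is taken to be right-continuous, with jumps in $[-\pi,\pi]$ at the finitely many corners.
A \emph{timing} is a nondecreasing, locally Lipschitz function $s:[0,\infty)\to[0,L]$.
A \emph{motion} consists of a path, a timing, and a locally Lipschitz trajectory $(\pos,\theta)$ that satisfies \eqref{eq.control} almost everywhere with $\goal(t)=\pth(s(t))$.

We compare the total turning of the robot,
\[
T(t):=\int_0^t|\omega(t')|\,\dd t',
\]
with the total curvature $K(t)$ traversed by the goal, which is the total variation of $\gamma$ on $[s(0),s(t)]$.

\begin{definition}\emph{(Rate Limit and Reversals)}
For $0<\mu<\infty$, a motion is \emph{$\mu$-limited} if $r_0>0$, $|\psi_0|<\frac\pi2$, and
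\begin{equation}\label{eq.limit}
\dot s\le\mu\,\kw\,r\quad\text{almost everywhere.}
\end{equation}
Every motion is $\infty$-limited.
A motion is \emph{reversal-free} if $r>0$ and $|\psi|<\frac\pi2$ at all times, that is, if $v$ never vanishes.
\end{definition}

\begin{definition}\emph{(Turning Gain)}
The \emph{turning gain} $\Gamma(q,\mu)\in[0,\infty]$ is the infimum of all $c\ge0$ such that $T(t)-cK(t)$ is bounded above, uniformly over all $\mu$-limited motions and all $t\ge0$.
We define $\Gamma_{\rm rf}(q,\mu)\le\Gamma(q,\mu)$ in the same way using only reversal-free motions.
\end{definition}

Rescaling time shows that these numbers depend on the control gains only through $q$.
Let $\beta\in(-\pi,\pi]$ be $\phi-\gamma$ reduced modulo $2\pi$, the angle from the path tangent to the line of sight.
When the goal reaches a corner, $\beta$ jumps by the corner angle and $\psi$ does not jump.
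Below, the derivative of an angle is that of a continuous lift, and $\dot\gamma:=\ddt\gamma(s(t))$.

\begin{lemma}\label{lem.dynamics}\emph{(Relative Dynamics)}
Scale time so that $\kw=1$, and put $w:=\dot s/r$ and $u:=w\sin\beta$.
Almost everywhere on $\{r>0\}$,
\begin{subequations}\label{eq.dyn}
\begin{align}
\dot\beta&=\psi F'(\psi)-u-\dot\gamma, & \dot\psi&=-\psi-u,\label{eq.angles}\\
\dot r/r&=w\cos\beta-q\cos^2\psi, & \omega&=(1+F'(\psi))\psi.\label{eq.range}
\end{align}
\end{subequations}
A $\mu$-limited motion has $r>0$ at all times if $\mu<\infty$, and is reversal-free if $\mu\le\frac\pi2$.
\end{lemma}
\begin{proof}See Appendix~\ref{app.dynamics}.\end{proof}

\begin{lemma}\label{lem.budget}\emph{(Angle Exchange)}
With $\kw=1$, almost everywhere on $\{r>0\}$,
\begin{equation}\label{eq.budget}
\ddt|\beta|\le q|\psi|-|u|+|\dot\gamma|,\quad
\ddt|\psi|\le-|\psi|+|u| .
\end{equation}
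Let $r>0$ on a bounded interval $(t_1,t_2)$.
If $r(t_1)=0$, then $\beta\to0$ as $t\downarrow t_1$.
If $r(t_2)=0$, then $|\beta|\to\pi$ as $t\uparrow t_2$.
\end{lemma}
\begin{proof}See Appendix~\ref{app.budget}.\end{proof}

By \eqref{eq.budget}, moving the goal converts $|\beta|$ into at most the same amount of $|\psi|$.
Steering converts $|\psi|$ back into $|\beta|$ at a ratio of at most $q$.

\section{Unicycle Total Turning Along a Path}
\label{sec.turning}

In this section, we bound the total turning first for arbitrary timings and then under a rate limit.
We then show that the factors in both bounds are optimal.

\subsection{Total Turning Under Arbitrary Timing}

\begin{proposition}\label{prop.arbitrary}\emph{(Timing-Independent Turning Bound)}
If $\kv<\kw$, then every motion satisfies, for all $t\ge0$,
\begin{equation}\label{eq.arbitrary}
T(t)\le\frac{\kw+\kv}{\kw-\kv}\Big(K(t)+|\beta_0|+|\psi_0|\Big),
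\end{equation}
where $|\beta_0|+|\psi_0|$ is replaced by $\frac\pi2$ if $r_0=0$.
\end{proposition}
\begin{proof}See Appendix~\ref{app.arbitrary}.\end{proof}

Here the robot may reverse, and the goal may pass through it.
For $\psi_0=0$ and $\kw\to\infty$, the right side of \eqref{eq.arbitrary} tends to $K+|\beta_0|\le K+\pi$, in agreement with \cite{abg}.

For a single corner, the worst case can be found exactly.
If the robot drives along a straight segment behind the goal, then $\beta=\psi=0$.
When the goal reaches a corner of angle $\alpha$, the state becomes $(\beta,\psi)=(\alpha,0)$, up to reflection.

\begin{proposition}\label{prop.corner}\emph{(Worst-Case Cost of a Corner)}
Let the remaining path be a straight segment of any positive length, and let $r_0>0$, $\psi_0=0$ and $\beta_0=\alpha\in(0,\frac\pi2]$.
\begin{enumerate}
\item If $\kv<\kw$, the supremum of $T(\infty)$ over all timings is
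\begin{equation}
H(\alpha):=\alpha+2\sum_{n\ge1}F^{\circ n}(\alpha),
\end{equation}
where $F^{\circ n}$ is the $n$-th iterate of $F$.
\item If $\kv\ge\kw$, some timing gives $T(\infty)=\infty$.
\end{enumerate}
Both statements remain true if the motion must be reversal-free and $\dot s$ may not exceed a given constant $\bar v>0$.
\end{proposition}
\begin{proof}See Appendix~\ref{app.corner}.\end{proof}

The bad timings alternate long pauses with short hops.
For example, with $\kw=2\kv$ a right-angle corner can cost about $193^\circ$ of turning.
The last sentence of Proposition~\ref{prop.corner} shows that a fixed speed limit does not help, which is why the limit \eqref{eq.limit} is proportional to the distance.

\subsection{Total Turning Under a Rate Limit}

\begin{definition}\emph{(Overshoot Ratio)}
Let $\mu_*:=(\sqrt{1+q}-\sqrt q)^2$.
For $\mu_*<\mu<\infty$, define
\begin{subequations}\label{eq.lambda}
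\begin{align}
\tau&:=\int_0^\infty\frac{\dd\rho}{\rho^2+(\mu-1)\rho+q\mu},\label{eq.tau}\\
\lambda(q,\mu)&:=\sqrt{q\mu}\;e^{-(1+\mu)\tau/2}.
\end{align}
\end{subequations}
For $\mu\le\mu_*$, which is exactly when the denominator has a positive root, set $\tau:=\infty$ and $\lambda:=0$.
Finally, set $\lambda(q,\infty):=q$.
\end{definition}

The integral is elementary.
With $k:=(\mu-1)/(2\sqrt{q\mu})$, the number $\sqrt{q\mu}\,\tau$ equals $\arccos(k)/\sqrt{1-k^2}$ for $|k|<1$, equals $1$ for $k=1$, and equals $\operatorname{arcosh}(k)/\sqrt{k^2-1}$ for $k>1$.

To interpret $\lambda$, suppose that after a small corner the goal moves at the full rate until $\beta=0$ and then stops.
To first order, the heading overshoots the path by $\lambda$ times the corner angle.
The next lemma describes the linearization of this maneuver, with $(\xi,\zeta)$ proportional to $(\beta,-q\psi)$.

\begin{lemma}\label{lem.linear}\emph{(Linearized Overshoot)}
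For $\mu<\infty$, let
\begin{equation}\label{eq.linear}
\xi'=-\mu\xi-\zeta,\quad\zeta'=q\mu\xi-\zeta,\quad(\xi,\zeta)(0)=(1,0).
\end{equation}
Then $\xi>0$ on $[0,\tau)$ and $(\xi,\zeta)(\tau)=(0,\lambda)$, as a limit if $\tau=\infty$.
On $[0,\tau]$,
\begin{equation}\label{eq.linbounds}
0\le\xi\le1,\quad 0\le\zeta\le q(1-\xi),\quad-1\le\zeta-\xi\le\lambda .
\end{equation}
Moreover, $\lambda$ is continuous in $\mu\in(0,\infty]$.
For fixed $\mu\in(1,\infty)$, we have $\lambda=O(q^{\mu/(\mu-1)})$ as $q\to0$.
\end{lemma}
\begin{proof}See Appendix~\ref{app.linear}.\end{proof}

\begin{proposition}\label{prop.limited}\emph{(Rate-Limited Turning Bound)}
Let $\mu<\infty$ and $\lambda=\lambda(q,\mu)<1$.
Every reversal-free $\mu$-limited motion satisfies, for all $t\ge0$,
\begin{equation}\label{eq.limited}
T(t)\le\frac{1+\lambda}{1-\lambda}\big(K(t)+|\beta_0|\big)+\Big(1+\frac{2q}{1-\lambda}\Big)|\psi_0| .
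\end{equation}
\end{proposition}
\begin{proof}See Appendix~\ref{app.limited}.\end{proof}

\subsection{Exact Turning Gain}

We can now state our main result.

\begin{proposition}\label{prop.gain}\emph{(Exact Turning Gain)}
For all $q>0$ and $\mu\in(0,\infty]$, with $\lambda=\lambda(q,\mu)$,
\begin{equation}\label{eq.gain}
\Gamma_{\rm rf}(q,\mu)=
\begin{cases}
\dfrac{1+\lambda}{1-\lambda}&\text{if }\lambda<1,\\[2mm]
\infty&\text{if }\lambda\ge1 .
\end{cases}
\end{equation}
If $\mu\le\frac\pi2$ or $\mu=\infty$, then $\Gamma(q,\mu)=\Gamma_{\rm rf}(q,\mu)$.
Moreover, $\Gamma(q,\mu)=1$ if and only if $\mu\le\mu_*$.
\end{proposition}
\begin{proof}See Appendix~\ref{app.gain}.\end{proof}

In particular, a robot that starts with $r_0>0$ and $\beta_0=\psi_0=0$ never turns more than the path does, provided that
\[
\dot s\le\big(\sqrt{\kv+\kw}-\sqrt{\kv}\big)^2\,r ,
\]
and no larger coefficient has this property.

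The constant $\frac\pi2$ in Proposition~\ref{prop.gain} cannot be increased.

\begin{proposition}\label{prop.reversal}\emph{(Reversals Can Increase the Gain)}
For every $\mu\in(\frac\pi2,\infty)$, we have $\Gamma(q,\mu)>\Gamma_{\rm rf}(q,\mu)$ for all sufficiently small $q>0$.
\end{proposition}
\begin{proof}See Appendix~\ref{app.reversal}.\end{proof}

We do not determine $\Gamma(q,\mu)$ in general for $\frac\pi2<\mu<\infty$.
It lies between $\Gamma_{\rm rf}(q,\mu)$ and $\Gamma(q,\infty)$.

\section{Safe Unicycle Path Following\\ with Bounded Turning}
\label{sec.governor}

In this section, we add the limit \eqref{eq.limit} to the time governor of \cite{governor,source} with circular motion prediction.

\subsection{Rate-Limited Time Governor}

The limit cannot be too tight.
If $\mu<q$, then even an aligned robot on a straight path has $r(t)\le r_0e^{-(q-\mu)\kw t}$ by \eqref{eq.range}, so the goal never travels farther than $\mu r_0/(q-\mu)$.
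If $\mu\ge q$, steady travel with $\dot s=\kv r$ is allowed.
Since $\mu_*\ge q$ exactly when $q\le\frac13$, \emph{a rate limit that has unit turning gain and permits steady travel exists if and only if $\kw\ge3\kv$}.

Let the path lie in the interior of a bounded free space $\mathcal F\subset\R^2$, and let $R(s)>0$ be the distance from $\pth(s)$ to $\partial\mathcal F$.
For $\kappa_d,\kappa_s>0$, consider the governor
\begin{equation}\label{eq.governor}
\dot s=\min\big(\kappa_d(R(s)-r),\ \kappa_s(L-s),\ \mu\kw r\big),
\end{equation}
in which only the last term is new.
A state $(\pos,\theta,s)$ is \emph{admissible} if $0<s<L$, $0<r<R(s)$ and $|\psi|<\frac\pi2$.
A robot located at $\pth(0)$ is therefore started with its goal slightly ahead.

\begin{proposition}\label{prop.governor}\emph{(Safe Path Following with Bounded Turning)}
Let $q\le\mu\le\frac\pi2$. Then $\lambda(q,\mu)<1$.
From every admissible initial state, the closed loop \eqref{eq.control}, \eqref{eq.governor} keeps the robot in $\mathcal F$ and satisfies \eqref{eq.limited}.
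Either $s\to L$ and $\pos\to\pth(L)$, or the goal stalls while approaching the robot head-on, meaning that $\lim s<L$ and $|\beta|\to\pi$.
For a polygonal path, the admissible initial states that stall form a set of measure zero.
\end{proposition}
\begin{proof}See Appendix~\ref{app.governor}.\end{proof}

\subsection{Numerical Values}

Table~\ref{tab.gain} evaluates \eqref{eq.gain} for the three gain ratios illustrated in \cite{source}.
The entries are worst cases over all paths and all permitted timings, and a particular governor need not attain them.
For the default ratio $\kw=2\kv$ of \cite{source}, the limit $\dot s\le\kv r$ improves the guaranteed factor from $3$ to about $1.03$.

\begin{table}[h]
\caption{Turning Gain $\Gamma$ (Decimals Are Rounded)}
\label{tab.gain}
\centering
\begin{tabular}{|c|c|c|c|}
\hline
$\kw/\kv$ & $\dot s\le\kv r$ & $\dot s\le\kw r$ & arbitrary timing\\
\hline
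$1$ & $1.52$ & $1.52$ & $\infty$\\
$2$ & $1.03$ & $1.17$ & $3$\\
$3$ & $1$ & $1.08$ & $2$\\
\hline
\end{tabular}
\end{table}

\section{Conclusions}
\label{sec.conclusions}

In this paper, we relate the total turning of a unicycle under angular feedback linearization to the total curvature of the path traced by its goal.
The turning gain over all timings is finite exactly when $\kw>\kv$.
A rate limit that permits steady travel can reduce the gain to one exactly when $\kw\ge3\kv$.
For reversal-free motions, one explicit overshoot ratio gives the gain at every rate limit.

The exact gain with reversals for $\frac\pi2<\mu<\infty$ remains open.
Another open question concerns convoys in which each unicycle chases its predecessor: does a suitable gain ratio keep the total turning bounded independently of the convoy length?

\appendices
\section{Proofs}

Throughout, $\kw=1$ and $\kv=q$.
We often use the fact that two locally Lipschitz functions of time have equal derivatives at almost every point where their values agree.
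For example, almost everywhere on $\{r>0,\ \psi=0\}$ we have $\dot\psi=0$, and hence by \eqref{eq.dyn}
\begin{equation}\label{eq.zero}
u=\omega=0,\quad\dot\beta=-\dot\gamma .
\end{equation}
The dynamics are symmetric under $(\beta,\psi,\gamma)\mapsto(-\beta,-\psi,-\gamma)$.
For $y:=-\psi\ge0$, \eqref{eq.dyn} gives
\begin{subequations}\label{eq.y}
\begin{align}
\dot y&=u-y,\\
\ddt(\beta+y)&=-(1+F'(y))\,y-\dot\gamma=-|\omega|-\dot\gamma,\\
\ddt(F(y)-\beta)&=(1+F'(y))\,u+\dot\gamma .
\end{align}
\end{subequations}

\subsection{Proof of Lemma~\ref{lem.dynamics}}
\label{app.dynamics}

\begin{proof}
The velocity of the goal is $\dot s\,\ov(\phi-\beta)$.
The velocity of the robot is $qr\cos\psi\;\ov(\phi-\psi)$ in either driving direction.
Projecting their difference onto $\ov(\phi)$ and its normal gives the formula for $\dot r/r$ and $\dot\phi=\frac q2\sin2\psi-u$.
Since $\frac q2\sin2\psi=\psi F'(\psi)$, we obtain \eqref{eq.dyn}.

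If $w\le\mu$, then $\dot r\ge-(\mu+q)r$, so $r$ stays positive.
If also $\mu\le\frac\pi2$, then $\ddt|\psi|\le\frac\pi2-|\psi|$ as long as $|\psi|<\frac\pi2$.
Hence $\frac\pi2-|\psi(t)|\ge(\frac\pi2-|\psi_0|)e^{-t}>0$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem.budget}}
\label{app.budget}

\begin{proof}
The functions $|\beta|=\operatorname{dist}(\phi-\gamma,2\pi\mathbb Z)$ and $|\psi|=\operatorname{dist}(\phi-\theta,\pi\mathbb Z)$ are locally Lipschitz on $\{r>0\}$ between corners.
Where $0<|\beta|<\pi$, the first inequality follows from \eqref{eq.angles}, because $u\beta\ge0$.
Where $|\beta|\in\{0,\pi\}$, we have $u=0$, and $\ddt|\beta|=0$ almost everywhere.
The second inequality follows from \eqref{eq.angles} where $0<|\psi|<\frac\pi2$.
Almost everywhere on the remaining set, $\dot\psi=0$, so $|u|=|\psi|$ and both sides vanish.

Integrating the first inequality shows that $|u|=w|\sin\beta|$ is integrable on $(t_1,t_2)$.
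By \eqref{eq.angles}, $\beta$ then has a limit modulo $2\pi$ at each endpoint.
Suppose that $r$ vanishes at an endpoint.
Then $\log r$ is unbounded there, so $w$ is not integrable there by \eqref{eq.range}.
The limit of $\sin\beta$ must therefore be zero.
Finally, \eqref{eq.range} shows that $\log r\to-\infty$ excludes $\cos\beta\to-1$ at $t_1$ and excludes $\cos\beta\to1$ at $t_2$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop.arbitrary}}
\label{app.arbitrary}

\begin{proof}
Let $M:=|\beta|+|\psi|$.
Adding the inequalities \eqref{eq.budget} and using $|\omega|\le(1+q)|\psi|$ gives
\begin{equation}\label{eq.M}
\dot M\le-(1-q)|\psi|+|\dot\gamma|\le-\tfrac{1-q}{1+q}|\omega|+|\dot\gamma| .
\end{equation}
At a corner, $M$ increases by at most the corner angle.
If $r>0$ on $[0,t]$, integration proves \eqref{eq.arbitrary}.

In general, $\omega=0$ on $\{r=0\}$, so it suffices to integrate over the components of $\{r>0\}\cap(0,t)$ and to sum the boundary terms.
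By Lemma~\ref{lem.budget}, $\limsup M\le\frac\pi2$ at a left endpoint where $r=0$, and $\liminf M\ge\pi$ at a right endpoint where $r=0$.
Hence a component with $r=0$ at both ends has a negative boundary term.
At most one component has $r=0$ only at its left end, and it contributes at most $\frac\pi2$.
This settles the case $r_0=0$.
If $r_0>0$ and $r$ vanishes later, the first component contributes at most $M_0-\pi$, so the sum is at most $M_0$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop.corner}}
\label{app.corner}

\begin{proof}
\emph{Upper bound for $q<1$.}
By \eqref{eq.M} with $\dot\gamma=0$, we have $M\le\alpha\le\frac\pi2$ as long as $r>0$, and $M<\alpha$ whenever $\psi\neq0$.
So $|\psi|<\frac\pi2$, and $r$ never vanishes by Lemma~\ref{lem.budget}.

On $[0,\frac\pi2]$, the function $H$ is increasing and Lipschitz, and $H(a)=a+F(a)+H(F(a))$.
For $y=-\psi\ge0$, put
\[
D:=\begin{cases}F(\beta+y),&\beta\ge0,\\F(y)-\beta,&\beta\le0,\end{cases}
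\]
and $V:=\beta+y+D+H(D)$.
Then $0\le D\le M$ and $V\ge0$.
At $y=0$, both cases give $V=H(|\beta|)$.
Hence $V$ extends to a Lipschitz function by $V(-\beta,-\psi):=V(\beta,\psi)$.

By \eqref{eq.y}, $D$ is nonincreasing while $y>0$, because $u\le0$ when $\beta\le0$.
So $\dot V\le-|\omega|$ where $y>0$.
The same holds elsewhere by symmetry and \eqref{eq.zero}.
Therefore $T(\infty)\le V_0=H(\alpha)$.

\emph{One pause and one hop.}
Now let $q>0$ be arbitrary, and put $z:=\beta+F(\psi)$ and $\eta:=\beta-\psi$.
In a reversal-free motion along the segment, $\dot\eta=\omega$, and $z$ is constant while the goal pauses.
Suppose that $z=a\in(0,\frac\pi2]$, and let $0<a'<F(a)$.
We show how to reach $z=-a'$.

During a pause, $\psi\to0$, $r\to0$ and $\beta,\eta\to a$.
Given a small $h>0$, pause for at least one time unit and until $|\psi|\le h$ and $r\le h^2$.
Then move the goal at speed $\bar v$ for a time at most $h$.
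During this hop, $|\beta|\le a+O(h)<\pi$ by \eqref{eq.budget}, so $r>0$ by Lemma~\ref{lem.budget}.
Up to the first reversal, if any, we have $\eta=a+O(h)$, and hence $\psi=\beta-\eta\le O(h)$.
There are two cases.
\begin{itemize}
\item If $\psi$ reaches $-\frac\pi2$, then at that moment $\beta=\eta-\frac\pi2\le O(h)$, and $z\le-F(\frac\pi2)+O(h)$.
\item Otherwise, note that $r=O(h)$ throughout, so the robot moves by $O(h^2)$. At time $h$ we have $\goal-\pos=\bar vh\,\ov(\gamma)+O(h^2)$. Thus $\beta=O(h)$ and $z=-F(a)+O(h)$.
\end{itemize}
In both cases, for small $h$, $z$ reaches $-a'$ before any reversal.
We end the hop at that moment.

\emph{Iteration.}
Let $a_0=\alpha$, and let $a_n\in(0,\frac\pi2]$ satisfy $a_{n+1}<F(a_n)$.
Given $\delta>0$, repeat the step with alternating signs.
Choose the hops so short that their total length fits in the segment, and that the $n$-th pause ends with $|\eta-(-1)^na_n|\le2^{-n}\delta$.
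Then
\[
T(\infty)\ge\alpha+2\sum_{n\ge1}a_n-3\delta .
\]
For $q<1$, take $a_{n+1}=(1-\delta)F(a_n)$ and let $\delta\downarrow0$ to obtain $H(\alpha)$.
For $q\ge1$, take $a_n=\alpha/(2n+1)$, whose sum diverges.
This choice is allowed: since $(2n+3)a_n^2\le\frac34\pi^2<9$, \eqref{eq.F} gives
\[
\frac{a_{n+1}}{a_n}=1-\frac2{2n+3}<1-\frac29a_n^2\le\frac{F(a_n)}{a_n}.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem.linear}}
\label{app.linear}

\begin{proof}
Denote the independent variable by $\sigma$.
While $\xi>0$, the ratio $\rho:=\zeta/\xi$ satisfies
\[
\rho'=\rho^2+(\mu-1)\rho+q\mu,\quad\rho(0)=0,
\]
and $\xi'=-(\mu+\rho)\xi$.
If $\mu\le\mu_*$, then $\rho$ increases to a finite limit, so $\xi>0$ for all $\sigma$ and $(\xi,\zeta)\to0$.
Otherwise $\rho$ increases to infinity at $\sigma=\tau$, which is the first zero of $\xi$.
By Liouville's formula,
\[
\xi\zeta'-\zeta\xi'=\zeta^2+(\mu-1)\xi\zeta+q\mu\xi^2=q\mu\,e^{-(1+\mu)\sigma},
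\]
so $\zeta(\tau)=\lambda$.
The bounds \eqref{eq.linbounds} follow from $\xi,\zeta\ge0$, from $\xi'\le0$, and from
\[
(\zeta+q\xi)'=-(1+q)\zeta,\quad(\zeta-\xi)'=(1+q)\mu\xi .
\]

Continuity at finite $\mu$ holds because $\tau\to\infty$ as $\mu\downarrow\mu_*$.
When the denominator in \eqref{eq.tau} is $(\rho+\rho_1)(\rho+\rho_2)$ with $0<\rho_1<\rho_2$, we have $\tau=\log(\rho_2/\rho_1)/(\rho_2-\rho_1)$.
As $\mu\to\infty$, $\rho_1\to q$ and $\rho_2=\mu+O(1)$.
So $(1+\mu)\tau=\log(\mu/q)+o(1)$ and $\lambda\to q$.
As $q\to0$ with $\mu>1$ fixed, $\rho_1\sim q\mu/(\mu-1)$ and $\rho_2=\mu-1+O(q)$.
So $\tau=\frac{\log(1/q)}{\mu-1}+O(1)$, which gives the last claim.
\end{proof}

\subsection{Proof of Proposition~\ref{prop.limited}}
\label{app.limited}

\begin{proof}
Let $G:=\frac{1+\lambda}{1-\lambda}$, so that $1+G=\frac2{1-\lambda}$ and $1+(1+G)\lambda=G$.

\emph{Step 1: The storage function.}
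For $b\in\R$, $y\in[0,\frac\pi2]$ and $\sigma\in[0,\tau]$, including $\sigma=\infty$ if $\tau=\infty$, put
\[
E_\sigma(b,y):=\zeta(\sigma)\,(b+y)+\xi(\sigma)\,(F(y)-b).
\]
To first order, this is the final overshoot if the goal moves at the full rate for time $\sigma$ and then stops.
Define
\begin{align*}
U_+(b,y)&:=b+y+(1+G)\max_{\sigma\in[0,\tau]}E_\sigma(b,y),\\
U(b,y)&:=\begin{cases}U_+(b,y),&b\ge0,\\G|b|+U_+(0,y),&b\le0.\end{cases}
\end{align*}
For each $\sigma$, the coefficient of $b$ in $b+y+(1+G)E_\sigma$ is $1+(1+G)(\zeta-\xi)$.
By \eqref{eq.linbounds}, it lies in $[-G,G]$, and it equals $G$ at $\sigma=\tau$.
So $U$ is Lipschitz, it is $G$-Lipschitz in $b$, and $U(b,0)=G|b|$.
Since $E_\tau=\lambda(b+y)$ and $E_\sigma(0,y)\le(\zeta+q\xi)y\le qy$, we also have
\begin{equation}\label{eq.Ubounds}
|b|\le U(b,y)\le G|b|+\big(1+(1+G)q\big)y .
\end{equation}

For $\psi\le0$, let
\[
V(\beta,\psi):=\min_{b\in\beta+2\pi\mathbb Z}U(b,-\psi).
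\]
Since $V(\beta,0)=G|\beta|$, the rule $V(-\beta,-\psi):=V(\beta,\psi)$ extends $V$ to a Lipschitz function on $(\R/2\pi\mathbb Z)\times[-\frac\pi2,\frac\pi2]$ that is $G$-Lipschitz in $\beta$.
Every minimizing $b$ satisfies $b\ge-\pi$, because for $b<-\pi$
\[
U(b+2\pi,y)\le G|b+2\pi|+U(0,y)<U(b,y).
\]

\emph{Step 2: Two properties of a maximizer.}
Let $y>0$, let $\sigma$ maximize $E_\sigma(b,y)$, and evaluate $\xi,\zeta$ at $\sigma$.
We claim that
\begin{align}
\mu\xi b&\le\zeta y&&\text{if }b\ge0,\label{eq.max1}\\
F'(y)&\le\zeta+\xi F'(y)&&\text{if }b=0.\label{eq.max2}
\end{align}
If $\sigma=\tau$, then $\xi=0$ and \eqref{eq.max1} is clear.
If $\sigma<\tau$, then by \eqref{eq.linear} and $F(y)\le qy$,
\begin{align*}
0\ge\partial_\sigma E_\sigma&=\mu\xi\big[(1+q)b+qy-F(y)\big]-\zeta\big[y+F(y)\big]\\
&\ge(1+q)(\mu\xi b-\zeta y),
\end{align*}
which is \eqref{eq.max1}.
For $b=0$, the inequality $E_\sigma\ge E_0$ reads $\zeta\ge(1-\xi)F(y)/y$.
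Concavity gives $F(y)/y\ge F'(y)$, and \eqref{eq.max2} follows.

\emph{Step 3: Dissipation.}
We show that, almost everywhere between corners,
\begin{equation}\label{eq.diss}
\dot V\le-|\omega|+G|\dot\gamma| .
\end{equation}
On $\{\psi=0\}$, this follows from \eqref{eq.zero}.
By symmetry, it remains to treat $y=-\psi>0$.
There are countably many continuous lifts $b(t)$ of $\beta(t)$.
Fix one, and consider the times at which it is minimizing.

Suppose first that $b\ge0$.
At almost every such time, $\dot V=\ddt U_+(b,y)$.
Fix a maximizer $\sigma$ for that time.
The function $b+y+(1+G)E_\sigma(b,y)$ touches $U_+(b,y)$ from below there, so the two have the same time derivative.
By \eqref{eq.y},
\[
\dot V\le-|\omega|+G|\dot\gamma|+(1+G)(1+F'(y))(\xi u-\zeta y).
\]
Since $u=w\sin b\le\mu b$, the last term is nonpositive by \eqref{eq.max1}.

Suppose next that $-\pi\le b<0$, so that $u\le0$.
Fix a maximizer $\sigma$ of $E_\sigma(0,y)$.
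Now $-Gb+U_+(0,y)$ is touched from below by $b+y+(1+G)(\zeta y+\xi F(y)-b)$.
Hence, at almost every such time,
\begin{align*}
\dot V\le{}&-|\omega|+G|\dot\gamma|\\
&+(1+G)\big[yF'(y)+u+(\zeta+\xi F'(y))(u-y)\big].
\end{align*}
The bracket is at most $y\,(F'(y)-\zeta-\xi F'(y))$, which is nonpositive by \eqref{eq.max2}.
This proves \eqref{eq.diss}.

In a reversal-free motion, $\psi$ is locally Lipschitz.
So $V$ is locally Lipschitz in time between corners, and at a corner it increases by at most $G$ times the corner angle.
Integrating \eqref{eq.diss} and using $V\ge0$ gives $T(t)\le V_0+GK(t)$.
Now \eqref{eq.Ubounds} yields \eqref{eq.limited}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop.gain}}
\label{app.gain}

\begin{proof}
The upper bounds follow from Propositions~\ref{prop.arbitrary} and \ref{prop.limited} and Lemma~\ref{lem.dynamics}.

For the lower bounds, we prescribe $w\in\{0,\mu\}$ and $\gamma$ as functions of time on a finite horizon.
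Then \eqref{eq.range} determines $r$, and the goal velocity $wr\,\ov(\gamma)$ determines a path and a timing.
A corner may be placed at any point where the goal pauses, since $\gamma$ does not affect the robot during a pause.
All motions below are reversal-free.
First let $\mu<\infty$.

\emph{Case $\lambda=0$.}
Keep $w=\mu$, keep $\beta$ at a small positive constant, and keep $\psi=-\mu\sin\beta$.
This solves \eqref{eq.angles} with $\dot\gamma=\omega$ constant and nonzero.
So $T(t)=K(t)$ is unbounded, and $\Gamma_{\rm rf}\ge1$.

\emph{Case $0<\lambda\le1$.}
Start from $(\beta,\psi)=(a,a^2)$ with $a>0$ small, and move the goal straight ahead with $w=\mu$.
As $a\to0$, the pair $(\beta/a,-q\psi/a)$ converges to the solution of \eqref{eq.linear}, uniformly on bounded intervals.
Since $\xi'(\tau)=-\lambda<0$, the angle $\beta$ first vanishes at time $\tau+o(1)$.
At that time $\psi=-y_1$, where $qy_1=(\lambda+o(1))a$.

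Now pause until $\psi=-a^2$.
Since $\beta+F(\psi)$ is constant during the pause, it ends with $\beta=-a'$, where
\[
a':=F(y_1)-F(a^2)=(\lambda+o(1))a .
\]
Up to this point $\ddt(\beta-\psi)=\omega$, so the robot has turned by at least $a+a'-2a^2$.
Insert a corner of angle $|a-a'|$ that changes $\beta$ to $-a$.
The state $(-a,-a^2)$ is the mirror image of the initial one, so the stage can be repeated any number of times.
Each stage increases $T-cK$ by at least
\[
\big(1+\lambda-c(1-\lambda)+o(1)\big)a .
\]
This is positive for small $a$ whenever $c$ is less than the right side of \eqref{eq.gain}.

\emph{Remaining cases.}
The gain $\Gamma_{\rm rf}$ is nondecreasing in $\mu$ by definition.
If $\lambda>1$, then by continuity some smaller rate limit has overshoot ratio $1$, so $\Gamma_{\rm rf}=\infty$.
The lower bound for $\mu=\infty$ follows by letting a finite rate limit tend to infinity.

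Finally, if $\mu\le\mu_*$, then $\lambda=0$ and $\mu<1<\frac\pi2$, so $\Gamma=1$.
If $\mu>\mu_*$, then $\lambda>0$ and $\Gamma\ge\Gamma_{\rm rf}>1$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop.reversal}}
\label{app.reversal}

\begin{proof}
Let $f:=F(\frac\pi2)=\frac q2\Si(\pi)$ and fix $m\in(\frac\pi2,\mu)$.
Take $q$ small, so that in particular $f<\frac\pi2$ and $\mu\cos f\ge m$.
Starting from $(\beta,\psi)=(\frac\pi2,\frac\pi2-q^2)$, we build a cycle with three phases.
\begin{enumerate}
\item Pause until $\psi=q^2$. The robot turns counterclockwise by $\frac\pi2+f-O(q^2)$, and $\beta$ ends in $(\frac\pi2,\frac\pi2+f)$.
\item Move the goal straight ahead with $w=\mu$ until $\beta=\frac\pi2$. Here $u\ge m$ and $\dot\beta\le\frac q2-m$. This takes time $O(q)$ and leaves $\psi=O(q)$.
\item Keep $w=\mu$, and hold $\beta=\frac\pi2$ by choosing $\dot\gamma=\frac q2\sin2\psi-\mu<0$. Since $\dot\psi\le\frac\pi2-\mu<0$, the heading error crosses $-\frac\pi2$, reappears at $\frac\pi2$, and reaches $\frac\pi2-q^2$.
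\end{enumerate}
The duration of the third phase is bounded independently of $q$.
So the total curvature $K_c$ of a cycle is at most a constant $C$ that depends only on $\mu$.

Let $T_+$ and $T_-$ be the counterclockwise and clockwise turning in a cycle.
Over a cycle, the lift of $\phi-\theta$ decreases by $\pi$, the lift of $\phi-\gamma$ returns to its initial value, and $\gamma$ is nonincreasing.
Hence $K_c=\pi-T_++T_-$, and for small $q$
\[
T_++T_--K_c=2T_+-\pi\ge q\Si(\pi)-O(q^2)\ge q .
\]
Repeating the cycle gives $\Gamma\ge1+q/C$.
On the other hand, $\Gamma_{\rm rf}=1+o(q)$ by Proposition~\ref{prop.gain} and Lemma~\ref{lem.linear}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop.governor}}
\label{app.governor}

\begin{proof}
\emph{Safety and turning.}
Since $q\le\mu$, the denominator in \eqref{eq.tau} is at most $(\rho+\mu)^2$.
So $\tau\ge1/\mu$ and $\lambda\le\frac\pi2e^{-1/2}<1$.

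The closed-loop vector field is locally Lipschitz on the open set of admissible states.
Since $R$ is $1$-Lipschitz and $\dot r\le\dot s$, we have $\ddt(R-r)\ge-2\kappa_d(R-r)$.
Also $\ddt(L-s)\ge-\kappa_s(L-s)$.
Together with the estimates in Appendix~\ref{app.dynamics}, this shows that the solution exists and stays admissible for all time.
In particular $r<R(s)$, so $\pos\in\mathcal F$.
Proposition~\ref{prop.limited} gives \eqref{eq.limited}.

\emph{Progress.}
We have $\int_0^\infty|\psi|\le T(\infty)<\infty$.
By \eqref{eq.range}, $\dot r\le\dot s-qr+qr\psi^2$, and $r$ is bounded, so $\int_0^\infty r<\infty$.
Both $r$ and $\psi$ are Lipschitz in time, so both tend to zero.
Hence $\pos\to\pth(s_\infty)$, where $s_\infty:=\lim s$.

Suppose that $s_\infty<L$.
Since $r\to0$, the last term of \eqref{eq.governor} is eventually the smallest, so $w=\mu$ from some time on.
By \eqref{eq.budget}, $u$ is integrable.
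Hence $\beta$ converges modulo $2\pi$ by \eqref{eq.angles}, and $|\sin\beta|$ is integrable.
The limit is thus $0$ or $\pi$.
If it were $0$, then $1-\cos\beta$ would be integrable, and
\[
\ddt\log r\ge(\mu-q)-\mu(1-\cos\beta)-q\psi^2
\]
would keep $r$ bounded away from zero.
So $|\beta|\to\pi$.

\emph{Polygonal paths.}
In a stalling motion, the goal eventually stays on one segment with $w=\mu$, and $(\beta,\psi)\to(\pi,0)$ modulo $2\pi$.
There \eqref{eq.angles} is a smooth autonomous planar system.
Its Jacobian at $(\pi,0)$ has determinant $-\mu(1+q)<0$, so this point is a hyperbolic saddle.
By the stable manifold theorem, its stable set has measure zero.

For fixed $s$, the variables $(r,\beta,\psi)$ are smooth local coordinates for $(\pos,\theta)$.
So the admissible states whose angles lie in this stable set form a null set $N$.
Every stalling trajectory lies in $N$ at some integer time.
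The flow maps of a locally Lipschitz vector field are locally bi-Lipschitz, so the preimages of $N$ at integer times are null, and so is their union.
\end{proof}

\end{document}
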